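\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=22mm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\ch}{\mathrm{ch}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\lf}{\mathrm{le}}
\newcommand{\RV}{\mathrm{RV}}
\newcommand{\lp}{\lambda^{\mathrm p}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Maximal tail dependence of nested copulas\\ beyond regular variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koike, Hofert and Tsunekawa computed the maximal tail concordance measure
(MTCM) of nested Archimedean copulas whose generators are completely monotone
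and regularly varying with negative index. We determine the exact range of
validity of their formula. We use the path-based form of the MTCM, which equals
the usual one whenever the tail copula exists. For nested Archimedean and
Archimax copulas with completely monotone generators, it exists and is positive
for every subtree if and only if each generator is regularly varying along an
explicit group of scale factors. The closed form then holds, and the maximizing
direction converges. At an Archimedean vertex the condition is ordinary regular
variation, index zero included, unless all parent-to-child size ratios are
powers of one integer. In that case it is strictly weaker, and the formula can
hold although no tail copula exists. For nested Archimedean copulas with
log-convex generators, including tail independent ones, we also obtain a
recursion for the tail order of maximal dependence, with a necessary and
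sufficient condition at each step.
\end{abstract}

\section{Introduction}

The joint lower tail of a $d$-dimensional copula $C$ is commonly described by
its tail copula $\Lambda(\bm x;C)=\lim_{t\downarrow0}C(t\bm x)/t$,
$\bm x\in(0,\infty)^d$, which is called non-degenerate if it is not identically
zero. The tail dependence coefficient is its value at $\bm 1=(1,\dots,1)$. For
a non-exchangeable copula, other boxes of the same volume may carry more mass.
This motivates the \emph{maximal tail concordance measure (MTCM)}
\[
 \lambda^\ast(C)=\sup_{\bm b\in\mathcal B}\Lambda(\bm b;C),\qquad
 \mathcal B=\Bigl\{\bm b\in(0,\infty)^d:\prod_{j=1}^d b_j=1\Bigr\},
\]
due to \citet{KKH} for $d=2$ and to \citet{KHT} in general. Theorem~2 of the
latter paper gives $\lambda^\ast$ and its maximizer in closed form for every
subtree of a nested Archimedean copula. It assumes that the generators are
completely monotone, satisfy the sufficient nesting condition, and are regularly
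varying with strictly negative indices. Theorem~1 of that paper reduces the
Archimax case to a minimization problem and leaves uniqueness of the maximizer
as a condition.

Several other works are close to ours. \citet{FSZ} introduced bivariate paths of
maximal dependence, in which one maximizes over boxes before passing to the
limit. \citet{KHTpath} proved that, for $d=2$, the two orders of operations
agree if there is a non-degenerate tail copula. \citet{HP} obtain the MTCM of
certain compound copulas, again through the tail copula. For unnested
Archimedean copulas, the role of regular variation, including converse
statements, is studied by \citet{CS07,CS09} and \citet{LN}; see \citet{HJ} and
\citet{Li} for tail orders and for slowly and rapidly varying generators.

Our purpose is to replace the sufficient condition of \citet{KHT} by a necessary
and sufficient one. We allow an Archimax function with a convex generator at
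each vertex, so that both of their theorems are covered. If the path-based MTCM
exists and is positive for every subtree, we show that each generator must vary
regularly along a certain group, and that the closed form holds. For completely
monotone generators this condition is also sufficient. It follows that the
closed form for $\lambda^\ast$ holds, with a unique maximizer, for
\emph{every} such nested copula that has a non-degenerate tail copula. We then
prove a corresponding result for the tail order of nested Archimedean copulas
with log-convex generators. This covers the Gumbel, Frank, Joe and
Ali--Mikhail--Haq families, for which $\lambda^\ast=0$.

The idea of optimizing recursively over the tree is taken from \citet{KHT}, and
under regular variation its extension to Archimax vertices is not difficult. The
main difficulty is the converse, because the optimal box is unknown and may
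change with the level. The converse is of Mercerian type in the sense of
\citet[Chapter~5]{BGT}, but it concerns a maximum of convolution operators
rather than a single one. We prove it by combining a comparison principle with
the theorem of \citet{CD}. The distinction between lattice and non-lattice
cases that results is analogous to the one in renewal theory.

Section~\ref{sec:path} defines the path-based quantities.
Section~\ref{sec:main} contains the characterization and the examples without
tail copula. Section~\ref{sec:order} treats tail orders, and
Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{sec:proofs}.

\section{Path-based measures of maximal tail dependence}\label{sec:path}

The following is a multivariate version of the indices of \citet{FSZ}. We do not
require in advance that the maximizing points tend to the origin.

\begin{Definition}[Path-based MTCM and tail order]
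For a $d$-dimensional copula $C$ and $u\in(0,1]$, let
$\Pi^\ast(u;C)=\max\{C(\bm u):\bm u\in[0,1]^d,\ \prod_ju_j=u^d\}$. The
\emph{path-based MTCM} and the \emph{tail order of maximal dependence} are
\[
 \lp(C)=\lim_{u\downarrow0}\frac{\Pi^\ast(u;C)}{u},\qquad
 \kappa^\ast(C)=\lim_{u\downarrow0}\frac{\log\Pi^\ast(u;C)}{\log u},
\]
provided that the limits exist.
\end{Definition}

Since $u^d\le\Pi^\ast(u;C)\le u$, we have $\kappa^\ast(C)\in[1,d]$. The measure
$\lp$ extends $\lambda^\ast$, as the next statement shows. Its bivariate
non-degenerate case is Theorem~1(ii) of \citet{KHTpath}, whose argument we
follow.

\begin{Proposition}[Consistency with the MTCM]\label{prop:cons}
If $C$ has a tail copula, then $\lp(C)$ exists and equals $\lambda^\ast(C)$.
\end{Proposition}

\section{MTCM for nested Archimax and Archimedean copulas}\label{sec:main}

\subsection{Nested Archimax copulas}

A \emph{generator} is a continuous, convex, nonincreasing function
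$\psi:[0,\infty)\to[0,1]$ with $\psi(0)=1$ and $\psi(\infty)=0$. We put
$\psi^{-1}(0)=\inf\{t:\psi(t)=0\}$. For a function $f$ that is positive on
$(0,\infty)$, we write $f\in\RV_\beta$ if $f(at)/f(t)\to a^\beta$ as
$t\to\infty$ for all $a>0$. About a stable tail dependence function $\ell$ we
use only that it is continuous, convex, nondecreasing and $1$-homogeneous, with
$\max_ix_i\le\ell(\bm x)\le\sum_ix_i$.

Consider a rooted tree with leaves $1,\dots,d$ and set of internal vertices
$\mathcal I$, each of which has at least two children. For a vertex $v$, let
$\pa(v)$ be its parent, $\ch(v)$ its set of children, $\lf(v)$ the set of leaves
of its subtree, and $d(v)=|\lf(v)|$. We write $w\prec v$ if $w$ is a strict
descendant of $v$, and $w\preceq v$ if equality is allowed. Attach to each
$v\in\mathcal I$ a generator $\psi_v$ and a stable tail dependence function
$\ell_v$ on $[0,\infty)^{\ch(v)}$. Put $C_j(u_j)=u_j$ for a leaf $j$ and, for
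$v\in\mathcal I$,
\[
 C_v(\bm u_{\lf(v)})=A_v\bigl((C_w(\bm u_{\lf(w)}))_{w\in\ch(v)}\bigr),\qquad
 A_v(\bm y)=\psi_v\bigl(\ell_v((\psi_v^{-1}(y_w))_{w\in\ch(v)})\bigr).
\]
We always assume $\ell_v(\bm1)>1$. This excludes only $\ell_v=\max$, for which
$A_v=\min$ does not depend on the generator.

If the function $C$ at the root is a copula, we call it a \emph{nested Archimax
copula}. The $C_v$ are then margins of $C$. No particular nesting condition is
imposed. One internal vertex gives the Archimax copulas of \citet{CFGN}; see
\citet{HHP} for hierarchical constructions. If every $\ell_v$ is the sum of its
arguments, $C$ is a \emph{nested Archimedean copula}. In that case convexity of
$\psi_v$ is no restriction, since $\psi_v$ generates a bivariate margin of $C$
\citep{MN}.

For $v\in\mathcal I$ and $w\in\ch(v)$, let $r_w=d(w)/d(v)$. The set
$K_v=\{\bm z\ge\bm0:\ell_v(\bm z)\le1\}$ is a compact convex subset of the unit
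cube. It contains $(r_w)_w$ but not $\bm 1$. By strict concavity of the
logarithm, there is a unique point
\begin{equation}\label{eq:z}
 (z_w^\ast)_{w\in\ch(v)}
 =\operatorname*{argmax}_{\bm z\in K_v}\prod_{w\in\ch(v)}z_w^{r_w}.
\end{equation}
Its entries lie in $(0,1]$ and are not all $1$. Let $G_v$ be the closed
multiplicative subgroup of $(0,\infty)$ that they generate. Either
$G_v=(0,\infty)$, or $G_v=\{m_v^n:n\in\mathbb Z\}$ for some $m_v>1$. In the
second case we call $v$ a \emph{lattice vertex}. The relevant condition is that
$\psi_v$ is positive and that, for some $\alpha_v\in[0,\infty)$,
\begin{equation}\label{eq:R}
 \lim_{t\to\infty}\frac{\psi_v(at)}{\psi_v(t)}=a^{-\alpha_v}
 \qquad\text{for all }a\in G_v.\tag{R}
\end{equation}
At a non-lattice vertex, \eqref{eq:R} means $\psi_v\in\RV_{-\alpha_v}$. At a
lattice vertex, it asks only that the single ratio $\psi_v(m_vt)/\psi_v(t)$ have
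a positive limit. Given the indices $\alpha_v$, define
\begin{equation}\label{eq:closed}
 \lambda_v^\ast=\prod_{w\prec v}(z_w^\ast)^{\alpha_{\pa(w)}d(w)/d(v)},\qquad
 (\bm b_v^\ast)_j=\lambda_v^\ast\prod_{w:\,j\preceq w\prec v}
 (z_w^\ast)^{-\alpha_{\pa(w)}},\quad j\in\lf(v),
\end{equation}
where empty products equal $1$. Below, $\mathcal B$ is taken in dimension $d(v)$.

\begin{Theorem}[Characterization and closed form]\label{thm:main}
Let $C$ be a nested Archimax copula.
\begin{enumerate}
\item Suppose that $\lp(C_v)$ exists and is positive for every
$v\in\mathcal I$. Then every $v\in\mathcal I$ satisfies \eqref{eq:R}, and
$\lp(C_v)=\lambda_v^\ast$.
\item Conversely, suppose that every $v\in\mathcal I$ satisfies \eqref{eq:R},
and that the generator at each lattice vertex is completely monotone or
regularly varying. Then $\lp(C_v)=\lambda_v^\ast>0$ for every
$v\in\mathcal I$. Moreover, if $u_n\to0$, $\bm b^{(n)}\in\mathcal B$,
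$u_n\bm b^{(n)}\in(0,1]^{d(v)}$ and
$C_v(u_n\bm b^{(n)})/u_n\to\lambda_v^\ast$, then
$\bm b^{(n)}\to\bm b_v^\ast$.
\end{enumerate}
\end{Theorem}

Thus, for completely monotone generators, \eqref{eq:R} is necessary and
sufficient. By (ii), any choice of points $\bm u(u)$ attaining
$\Pi^\ast(u;C_v)$ then satisfies $\bm u(u)/u\to\bm b_v^\ast$. For the MTCM in
its original form, a hypothesis at the root is enough.

\begin{Corollary}[Nested copulas with a tail copula]\label{cor:tail}
A nested Archimax copula $C$ has a non-degenerate tail copula if and only if
$\psi_v\in\RV_{-\alpha_v}$ with $\alpha_v\in[0,\infty)$ for every
$v\in\mathcal I$. In this case, for every $v\in\mathcal I$, the copula $C_v$ has
a tail copula, $\lambda^\ast(C_v)=\lambda_v^\ast$, and $\bm b_v^\ast$ is the
unique maximizer.
\end{Corollary}

In particular, the two equivalent uniqueness statements in
\citet[Theorem~1]{KHT} are always true.

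\subsection{Nested Archimedean copulas}

If $\ell_v$ is the sum, then $z_w^\ast=d(w)/d(v)$ by the weighted
arithmetic--geometric mean inequality. For a nested Archimedean copula,
\eqref{eq:closed} therefore reads
\[
 \lambda_v^\ast=d(v)^{-\alpha_v}\!\!\prod_{w\in\mathcal I:\,w\prec v}\!\!
 d(w)^{(\alpha_{\pa(w)}-\alpha_w)d(w)/d(v)},\qquad
 (\bm b_v^\ast)_j=\lambda_v^\ast d(v)^{\alpha_v}\!\!
 \prod_{w:\,j\prec w\prec v}\!\!d(w)^{\alpha_w-\alpha_{\pa(w)}}.
\]
These are the formulas of \citet[Theorem~2]{KHT}. The next result identifies the
lattice vertices. It also shows that regular variation can fail at any one of
them, even under the sufficient nesting condition of \citet{McN}. For completely
monotone generators, that condition requires
$(\psi_{\pa(v)}^{-1}\circ\psi_v)'$ to be completely monotone for all internal
$v$ other than the root, and it guarantees that $C$ is a copula.

\begin{Proposition}[Lattice vertices]\label{prop:lattice}
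Fix a tree, and let every $\ell_v$ be the sum.
\begin{enumerate}
\item A vertex $v\in\mathcal I$ is a lattice vertex if and only if the ratios
$d(v)/d(w)$, $w\in\ch(v)$, are all integer powers of one integer $m\ge2$.
\item For every lattice vertex $v_0$ there are completely monotone generators
which satisfy the sufficient nesting condition and \eqref{eq:R} at all internal
vertices, while $\psi_{v_0}$ is not regularly varying. The resulting copula has
no tail copula, but all conclusions of Theorem~\ref{thm:main}(ii) hold for it.
\end{enumerate}
\end{Proposition}

The construction uses a log-periodic perturbation, a device familiar from
semistable laws and from Archimedean copulas that share a diagonal.

\begin{Example}[Block sizes]
Children of sizes $(1,1,2)$, or of equal sizes, give a lattice vertex. Sizes
$(1,2)$, $(2,3)$ and $(1,2,3)$ do not. Consider
$C(\bm u)=A_0(u_1,A_1(u_2,u_3))$, where $A_0,A_1$ are Archimedean with
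completely monotone generators $\psi_0,\psi_1$. Then $\lp(C)$ and $\lp(A_1)$
both exist and are positive if and only if $\psi_0\in\RV_{-\alpha_0}$ and
$\psi_1(2t)/\psi_1(t)\to2^{-\alpha_1}$ for some
$\alpha_0,\alpha_1\in[0,\infty)$. In that case
$\lp(C)=3^{-\alpha_0}2^{2(\alpha_0-\alpha_1)/3}$.
\end{Example}

\section{Tail order for nested Archimedean copulas}\label{sec:order}

When the MTCM vanishes, the exponent $\kappa^\ast$ still distinguishes between
models. Let $v\in\mathcal I$, suppose that $\kappa^\ast(C_w)$ exists for all
$w\in\ch(v)$, and put $D_w=d(w)/\kappa^\ast(C_w)$. Thus $D_w=1$ for a leaf. Let
$D_{(1)}\ge D_{(2)}$ be the two largest of these numbers, and define
\[
 \Phi_v(\gamma)=\Bigl(\sum_{w\in\ch(v)}D_w^{1/(1-\gamma)}\Bigr)^{1-\gamma},
 \quad\gamma\in[0,1),\qquad\Phi_v(1)=D_{(1)}.
\]
This function decreases continuously and strictly from $\sum_wD_w$ to $D_{(1)}$.
For $\gamma<1$, let $G_v(\gamma)$ be the closed multiplicative group generated
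by the numbers $\hat z_w=\{D_w/\Phi_v(\gamma)\}^{1/(1-\gamma)}$, $w\in\ch(v)$,
which are positive and sum to $1$.

\begin{Theorem}[Tail order of maximal dependence]\label{thm:order}
Let $C$ be a nested Archimedean copula and $v\in\mathcal I$. Suppose that
$\kappa^\ast(C_w)$ exists for all $w\in\ch(v)$, and that $\psi_v$ is positive
and log-convex, as is every completely monotone generator. Put
$g_v=-\log\psi_v$.
\begin{enumerate}
\item If $\kappa^\ast(C_v)$ exists, it equals $d(v)/\Phi_v(\gamma)$ for exactly
one $\gamma\in[0,1]$.
\item For $\gamma\in[0,1)$, we have $\kappa^\ast(C_v)=d(v)/\Phi_v(\gamma)$ if
and only if $\lim_{t\to\infty}g_v(at)/g_v(t)=a^\gamma$ for all
$a\in G_v(\gamma)$.
\item We have $\kappa^\ast(C_v)=d(v)/\Phi_v(1)$ if and only if
$\limsup_{t\to\infty}g_v(at)/g_v(t)\le aD_{(1)}/D_{(2)}$ for all $a\in(0,1)$.
\end{enumerate}
\end{Theorem}

In particular, suppose that all generators are completely monotone and that
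$g_v\in\RV_{\gamma_v}$ with $\gamma_v\in[0,1]$. Then all tail orders exist, and
they follow from the recursion $D_v=\Phi_v(\gamma_v)$.

\begin{Example}[Standard families]
Clayton generators have $\gamma=0$, and Gumbel generators $\exp(-t^{1/\theta})$
have $\gamma=1/\theta$. Frank $(\theta>0)$, Joe and Ali--Mikhail--Haq
$(0\le\theta<1)$ generators have $\gamma=1$. For the nested Gumbel copula
$A_0(u_1,A_1(u_2,u_3))$ with $\theta_0=2$ and $\theta_1=4$, we obtain
$\kappa^\ast=3(1+2^{3/2})^{-1/2}\approx1.533$. The tail order along the diagonal
is $(1+2^{1/2})^{1/2}\approx1.554$. The optimal box therefore exceeds the cube
in probability by an unbounded factor as $u\downarrow0$.
\end{Example}

\section{Conclusion}\label{sec:concl}

For nested Archimedean copulas, the closed form of \citet{KHT} holds whenever
the path-based MTCM exists and is positive on all subtrees. For completely
monotone generators, this happens exactly under \eqref{eq:R}, and the block
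sizes decide whether \eqref{eq:R} amounts to regular variation. We have not
characterized the existence of $\lp$ at the root alone when there is no tail
copula. Under tail independence, Theorem~\ref{thm:order} determines the exponent
of $\Pi^\ast$ but not its lower order factors.

\appendix
\section{Proofs}\label{sec:proofs}

We write $\bm x^{\bm r}=\prod_ix_i^{r_i}$, and $f\simeq g$ if $f/g\to1$. A
\emph{weight vector} has positive entries that sum to $1$.

\subsection{Proposition~\ref{prop:cons}}

The proposition is part (ii) of the following lemma with equal weights.

\begin{Lemma}\label{lem:inv}
Let $F:[0,1]^k\to[0,1]$ be continuous and nondecreasing, with
$F(\bm u)\le\min_iu_i$ and $F(\bm1)=1$. For a weight vector $\bm r$ and
$u,p\in(0,1]$, put
\[
 M(u)=\max\{F(\bm u):\bm u^{\bm r}=u\},\qquad
 \rho(p)=\min\{\bm u^{\bm r}:F(\bm u)\ge p\}.
\]
\begin{enumerate}
\item Let $\lambda,\kappa\in(0,\infty)$, and take limits at $0$. Then
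$M(u)/u\to\lambda$ if and only if $\rho(p)/p\to1/\lambda$, and
$\log M(u)/\log u\to\kappa$ if and only if $\log\rho(p)/\log p\to1/\kappa$.
\item If $F(t\bm x)/t\to\Lambda(\bm x)$ as $t\downarrow0$ for all
$\bm x\in(0,\infty)^k$, then the convergence is locally uniform, and
$M(u)/u\to\sup\{\Lambda(\bm b):\bm b^{\bm r}=1\}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(i) By monotonicity of $F$, we have $\rho(p)\le u$ if and only if $M(u)\ge p$.
Apply this with $p=(\lambda\pm\varepsilon)u$ and with
$p=u^{\kappa\pm\varepsilon}$.

(ii) The function $\Lambda$ is nondecreasing and $1$-homogeneous, hence
continuous on $(0,\infty)^k$. Pointwise convergence of monotone functions to a
continuous limit is locally uniform. For $\eta>0$, the set
$\{\bm b:\bm b^{\bm r}=1,\ \min_ib_i\ge\eta\}$ is compact, while
$F(u\bm b)/u<\eta$ if $\min_ib_i<\eta$. Hence $\limsup M(u)/u$ is at most the
larger of $\eta$ and the stated supremum. Let $\eta\downarrow0$. The lower bound
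follows from $M(u)\ge F(u\bm b)$ for fixed $\bm b$ and small $u$.
\end{proof}

\subsection{Theorem~\ref{thm:main}}

We use the theorem of \citet{CD} in the following form. If $\bm\pi$ is a weight
vector and a bounded continuous $q:\R\to\R$ satisfies
$q(s)=\sum_i\pi_iq(s-\xi_i)$ for all $s$, then $q(\cdot-\xi_i)=q$ for every $i$.

\begin{Lemma}\label{lem:CD}
Let $\bm\pi$ be a weight vector and $\xi_1,\dots,\xi_k\ge0$. Suppose that $q$ is
bounded and Lipschitz on $(-\infty,0]$ and satisfies
$q(s)\ge\sum_i\pi_iq(s-\xi_i)$ there. Then $q(s)-q(s-\xi_i)\to0$ as
$s\to-\infty$, for every $i$.
\end{Lemma}

\begin{proof}
The function $h(s)=q(s)-\sum_i\pi_iq(s-\xi_i)$ is nonnegative and Lipschitz on
$(-\infty,0]$. Moreover,
\[
 \int_{-T}^0h=\sum_i\pi_i\Bigl(\int_{-\xi_i}^0q-\int_{-T-\xi_i}^{-T}q\Bigr)
\]
is bounded in $T$. Hence $h(s)\to0$ as $s\to-\infty$. Let $s_n\to-\infty$. By
the Arzel\`a--Ascoli theorem, a subsequence of $q(s_n+\cdot)$ converges locally
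uniformly on $\R$. The limit satisfies the assumptions of the Choquet--Deny
theorem. So $q(s_n)-q(s_n-\xi_i)\to0$ along this subsequence, which proves the
claim.
\end{proof}

\begin{Lemma}\label{lem:lip}
Let $\psi$ be a positive generator such that $\psi(\theta t)/\psi(t)$ is bounded
as $t\to\infty$, for some $\theta\in(0,1)$. Then there is $L>0$ such that
$\psi(at)\ge a^{-L}\psi(t)$ for all $a\ge1$ and all large $t$.
\end{Lemma}

\begin{proof}
By convexity, $-(1-\theta)t\psi'(t)\le\psi(\theta t)-\psi(t)$ for almost every
$t$. Thus $-t\psi'(t)/\psi(t)\le L$ for almost every large $t$. Integrate.
\end{proof}

The next two lemmas concern a single vertex. Let $\psi$ be a positive generator,
$\ell$ a stable tail dependence function of $k$ variables with $\ell(\bm1)>1$,
and $\bm r$ an arbitrary weight vector. Let
$K=\{\bm z\ge\bm0:\ell(\bm z)\le1\}$, let $\bm z^\ast$ maximize
$\bm z^{\bm r}$ on $K$, and let $G$ be the closed group generated by its
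entries. Put $H=-\sum_wr_w\log z_w^\ast>0$ and
\[
 \Gamma(t,\bm z)=\prod_w\Bigl\{\frac{\psi(tz_w)}{\psi(t)}\Bigr\}^{r_w},\qquad
 \Gamma(t)=\min_{\bm z\in K}\Gamma(t,\bm z).
\]
For $\bm z\in K$, each factor of $\Gamma(t,\bm z)$ is at least $1$.

\begin{Lemma}\label{lem:nec}
If $\Gamma(t)\to e^c<\infty$ as $t\to\infty$, then
$\psi(at)/\psi(t)\to a^{-\alpha}$ for all $a\in G$, where $\alpha=c/H$.
\end{Lemma}

\begin{proof}
Let $r_0=\min_wr_w$ and $\theta=1/\ell(\bm1)<1$. Every $\bm z\in K$ has an entry
that is at most $\theta$, so
$1\le\psi(\theta t)/\psi(t)\le\Gamma(t)^{1/r_0}$. If $c=0$, this ratio tends to
$1$, and $\psi\in\RV_0$ by monotonicity. Assume from now on that $c>0$.

\emph{Step 1: a limit equation.} By Lemma~\ref{lem:lip}, the increasing function
$P(s)=-\log\psi(e^s)$ is $L$-Lipschitz on a right half-line. Put
$\xi_w^\ast=-\log z_w^\ast$ and $\bar\xi=\max_w\xi_w^\ast$. For large $s$,
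\[
 P(s)-P(s-\bar\xi)\ge\log\Gamma(e^s,\bm z^\ast)\ge c/2.
\]
Choose an integer $N$ with $r_0Nc/2>c+1$, and let $B=N\bar\xi$. If $s$ is large
and $\bm z\in K$ has an entry below $e^{-B}$, then
\[
 \log\Gamma(e^s,\bm z)\ge r_0\{P(s)-P(s-B)\}>c+1,
\]
so $\bm z$ is not a minimizer. Let
$\Xi=\{\bm\xi\in[0,B]^k:(e^{-\xi_w})_w\in K\}$. This compact set contains
$\bm\xi^\ast$ but not $\bm0$. For large $s$ we have shown that
\[
 P(s)=\log\Gamma(e^s)+\max_{\bm\xi\in\Xi}\sum_wr_wP(s-\xi_w).
\]
Let $s_n\to\infty$. Along a subsequence, $P(s_n+\cdot)-P(s_n)$ converges locally
uniformly to an $L$-Lipschitz function $Q$ with $Q(0)=0$ and
\begin{equation}\label{eq:bell}
 Q(s)=c+\max_{\bm\xi\in\Xi}\sum_wr_wQ(s-\xi_w),\qquad s\in\R.
\end{equation}
It suffices to show that every such $Q$ satisfies $Q(\log a)=\alpha\log a$ for
$a\in G$.

\emph{Step 2: comparison.} Let $\Delta=Q_1-Q_2$, where $Q_1$ and $Q_2$ are
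continuous solutions of \eqref{eq:bell}. We claim that
\begin{equation}\label{eq:comp}
 \min_{[\tau-B,\tau]}\Delta\le\Delta(T)\le\max_{[\tau-B,\tau]}\Delta
 \qquad\text{for all }\tau\le T.
\end{equation}
Let $s$ be the smallest maximizer of $\Delta$ on $[\tau-B,T]$, and suppose that
$s>\tau$. Take $\bm\xi$ attaining the maximum in \eqref{eq:bell} for $Q_1$ at
$s$. Then $\Delta(s)\le\sum_wr_w\Delta(s-\xi_w)$, and all points $s-\xi_w$ lie
in $[\tau-B,T]$. They are therefore all maximizers, which is impossible since
$\bm\xi\ne\bm0$. This proves the upper bound. The lower bound follows by
exchanging $Q_1$ and $Q_2$.

\emph{Step 3: periodicity.} We have $\min_{\bm\xi\in\Xi}\sum_wr_w\xi_w=H$ and
$c=\alpha H$, so $s\mapsto\alpha s$ solves \eqref{eq:bell}. Put
$q(s)=Q(s)-\alpha s$. By \eqref{eq:comp}, the oscillation of $q$ on
$[\tau,\infty)$ is at most $(L+\alpha)B$ for every $\tau$. Hence $q$ is bounded
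on $\R$. Choosing $\bm\xi=\bm\xi^\ast$ in \eqref{eq:bell} gives
$q(s)\ge\sum_wr_wq(s-\xi_w^\ast)$.

Fix $w$ and let $\Delta=q-q(\cdot-\xi_w^\ast)$. By Lemma~\ref{lem:CD},
$\Delta(s)\to0$ as $s\to-\infty$. Also, $\Delta$ is the difference of the
solutions $Q$ and $Q(\cdot-\xi_w^\ast)+\alpha\xi_w^\ast$. Letting
$\tau\to-\infty$ in \eqref{eq:comp} gives $\Delta\equiv0$. The periods of $q$
form a closed group, which thus contains $\log G$. Since $q(0)=0$, the proof is
complete.
\end{proof}

\begin{Lemma}\label{lem:suff}
Let $\psi$ be completely monotone or regularly varying. Suppose that
$\psi(at)/\psi(t)\to a^{-\alpha}$ for all $a\in G$, where
$\alpha\in[0,\infty)$. Then $\Gamma(t)\to e^{\alpha H}$. Moreover, if
$t_n\to\infty$, $\bm z^{(n)}\in K$ and
$\limsup_n\Gamma(t_n,\bm z^{(n)})\le e^{\alpha H}$, then
$\psi(t_nz_w^{(n)})/\psi(t_n)\to(z_w^\ast)^{-\alpha}$ for every $w$.
\end{Lemma}

\begin{proof}
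Since $\Gamma(t,\bm z^\ast)\to e^{\alpha H}$, the first claim follows by
applying the second to minimizers. For $\alpha=0$, the second claim holds
because all the ratios are at least $1$.

Let $\alpha>0$ and $f_n(x)=\psi(t_nx)/\psi(t_n)$. The values $f_n(z_w^{(n)})$
are bounded, whereas $f_n(a)\to a^{-\alpha}$ for arbitrarily small $a\in G$. So
the entries of $\bm z^{(n)}$ are eventually bounded away from $0$. The $f_n$ are
convex and locally uniformly bounded on $(0,\infty)$. Hence every subsequence has
a further subsequence along which $\bm z^{(n)}\to\bm z\in K\cap(0,1]^k$ and
$f_n\to f$ locally uniformly. The limits satisfy
\[
 f(1)=1,\qquad f(ax)=a^{-\alpha}f(x)\quad(a\in G,\ x>0),\qquad
 \sum_wr_w\log f(z_w)\le\alpha H.
\]
It remains to show that $\bm z=\bm z^\ast$.

The function $f$ is completely monotone, since it is either $x^{-\alpha}$ or a
pointwise limit of completely monotone functions. It is therefore the Laplace
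transform of a measure; see \citet[Chapter~1]{SSV} for both facts. This measure
is not a point mass, because $f$ is unbounded near $0$. By the Cauchy--Schwarz
inequality, $\log f$ is strictly convex. Put $\sigma=-f'(1)\ge0$. The scaling
relation gives $(\log f)'(a)=-\sigma/a$ for $a\in G$. The tangent at $z_w^\ast$
then yields
\[
 \log f(z_w)\ge-\alpha\log z_w^\ast-\sigma(z_w/z_w^\ast-1),
\]
with equality only if $z_w=z_w^\ast$. Since $\bm z^\ast$ maximizes
$\sum_wr_w\log z_w$ on the convex set $K$, we have $\sum_wr_wz_w/z_w^\ast\le1$.
Summing with weights $r_w$ gives $\sum_wr_w\log f(z_w)>\alpha H$ unless
$\bm z=\bm z^\ast$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\rho_v$ be the function $\rho$ of Lemma~\ref{lem:inv} for $F=C_v$ and equal
weights, so that $p\le\rho_v(p)\le1$. Both parts are proved by induction on the
height of $v$. For a leaf, $\rho_v(p)=p$ and $\lambda_v^\ast=\bm b_v^\ast=1$.
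Fix $v\in\mathcal I$, drop the index from $\psi_v,\ell_v,K_v,\alpha_v$, and let
$w$ range over $\ch(v)$. The induction hypothesis and Lemma~\ref{lem:inv} give
$\rho_w(p)/p\to1/\lambda_w^\ast$. By \eqref{eq:closed},
\begin{equation}\label{eq:lamrec}
 \lambda_v^\ast=e^{-\alpha H}\prod_w(\lambda_w^\ast)^{r_w}.
\end{equation}

\emph{Reduction to one vertex.} Suppose that $\psi$ is positive and $t>0$. Then
$C_v(\bm u)\ge\psi(t)$ if and only if there is $\bm z\in K$ with
$C_w(\bm u_{\lf(w)})\ge\psi(tz_w)$ for all $w$. The sets $\lf(w)$ are disjoint,
so
\begin{equation}\label{eq:rec}
 \rho_v(\psi(t))=\min_{\bm z\in K}\prod_w\rho_w(\psi(tz_w))^{r_w}.
\end{equation}
Equivalently, $R(t):=\rho_v(\psi(t))/\psi(t)$ satisfies
\[
 R(t)=\min_{\bm z\in K}\Gamma(t,\bm z)J(t,\bm z),\qquad
 J(t,\bm z)=\prod_w\Bigl\{\frac{\rho_w(\psi(tz_w))}{\psi(tz_w)}\Bigr\}^{r_w}.
\]
The function $J$ is bounded and at least $1$. So $R(t)$ is bounded as
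$t\to\infty$ if and only if $\Gamma(t)$ is. Suppose this is the case, and let
$\bm z(t)$ attain either of the two minima. Then $\Gamma(t,\bm z(t))$ is
bounded, so $\psi(tz_w(t))\to0$ for all $w$, and
$J(t,\bm z(t))\to\prod_w(\lambda_w^\ast)^{-r_w}$. Consequently,
\begin{equation}\label{eq:red}
 R(t)\simeq\Gamma(t)\prod_w(\lambda_w^\ast)^{-r_w}
 \qquad\text{whenever either side is bounded as }t\to\infty.
\end{equation}

(i) By Lemma~\ref{lem:inv}, $\rho_v(p)/p\to1/\lp(C_v)$. A point attaining
$\rho_v(p)$ has all coordinates at least $p$ and geometric mean $O(p)$. Its
coordinates are thus at most $c_0p$ for a constant $c_0$. For small $p$,
\[
 0<p\le C_v(c_0p\bm1)\le\psi\bigl(\ell(\bm1)\psi^{-1}(c_0p)\bigr).
\]
If $\psi^{-1}(0)$ were finite, the right side would vanish for small $p$, since
$\ell(\bm1)>1$. So $\psi$ is positive. By \eqref{eq:red}, $\Gamma(t)$ has a
finite limit. Lemma~\ref{lem:nec} gives \eqref{eq:R} and identifies this limit
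as $e^{\alpha H}$. Now \eqref{eq:lamrec} and \eqref{eq:red} give
$\lp(C_v)=\lambda_v^\ast$.

(ii) Lemma~\ref{lem:suff} applies at every vertex, because \eqref{eq:R} is
regular variation in the non-lattice case. With \eqref{eq:lamrec} and
\eqref{eq:red}, it gives $R(t)\to1/\lambda_v^\ast$. Hence
$\lp(C_v)=\lambda_v^\ast$.

Let $\bm u^{(n)}=u_n\bm b^{(n)}$ be as in the statement. For large $n$, write
\[
 p_n=C_v(\bm u^{(n)})=\psi(t_n),\qquad
 p_{n,w}=C_w(\bm u^{(n)}_{\lf(w)})=\psi(t_nz_w^{(n)}).
\]
Then $t_n\to\infty$ and $\bm z^{(n)}\in K$. Let $u_{n,w}$ be the geometric mean
of $\bm u^{(n)}_{\lf(w)}$. We have $u_{n,w}\ge p_n$ and
$\prod_wu_{n,w}^{r_w}=u_n=O(p_n)$, so $u_{n,w}\to0$. Consider the identity
\[
 \frac{u_n}{p_n}=\Gamma(t_n,\bm z^{(n)})
 \prod_w\Bigl(\frac{u_{n,w}}{p_{n,w}}\Bigr)^{r_w}.
\]
The factors on the right have lower limits at least $e^{\alpha H}$ and
$(\lambda_w^\ast)^{-r_w}$, respectively. By \eqref{eq:lamrec}, the left side
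tends to the product of these bounds. So each factor tends to its bound.
Lemma~\ref{lem:suff} gives $p_{n,w}/p_n\to(z_w^\ast)^{-\alpha}$. The induction
hypothesis gives $u_j^{(n)}/p_{n,w}\to(\bm b_w^\ast)_j/\lambda_w^\ast$ for
$j\in\lf(w)$. Therefore
\[
 b_j^{(n)}=\frac{p_n}{u_n}\,\frac{p_{n,w}}{p_n}\,\frac{u_j^{(n)}}{p_{n,w}}
 \longrightarrow
 \lambda_v^\ast(z_w^\ast)^{-\alpha}\frac{(\bm b_w^\ast)_j}{\lambda_w^\ast}
 =(\bm b_v^\ast)_j.\qedhere
\]
\end{proof}

\subsection{Corollary~\ref{cor:tail}}

\begin{proof}[Proof of Corollary~\ref{cor:tail}]
We keep the notation above and put $k=|\ch(v)|$. A non-degenerate tail copula is
positive everywhere, by monotonicity and homogeneity.

\emph{Sufficiency.} Let $\psi\in\RV_{-\alpha}$ and $\bm y\in(0,\infty)^k$. If
$\alpha>0$, then $\psi^{-1}(ty_w)/\psi^{-1}(t)\to y_w^{-1/\alpha}$ as
$t\downarrow0$. Since $\psi(a\tau)/\psi(\tau)$ converges locally uniformly in
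$a$, we get $A_v(t\bm y)/t\to\ell((y_w^{-1/\alpha})_w)^{-\alpha}$, as in
\citet[Proposition~4]{KHT}. If $\alpha=0$ and $y_0=\min_wy_w$, then
$\psi(k\psi^{-1}(ty_0))\le A_v(t\bm y)\le ty_0$, so $A_v(t\bm y)/t\to y_0$. Both
limits are positive, and locally uniform by Lemma~\ref{lem:inv}. By induction,
each $C_v$ has a non-degenerate tail copula.

Proposition~\ref{prop:cons} and Theorem~\ref{thm:main}(ii) now give
$\lambda^\ast(C_v)=\lambda_v^\ast$. The supremum defining $\lambda^\ast$ is
attained \citep[Proposition~1(i)]{KHT}. For any maximizer $\bm b$,
Theorem~\ref{thm:main}(ii) with $\bm b^{(n)}=\bm b$ gives $\bm b=\bm b_v^\ast$.

\emph{Necessity.} Suppose that $C_v$ has a non-degenerate tail copula
$\Lambda_v$. We show that the same holds for its children and that $\psi$ is
regularly varying. Induction from the root then completes the proof. Let
$\delta=\Lambda_v(\bm1)/2$. For small $t$,
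\[
 \delta t\le C_v(t\bm1)\le\psi\bigl(\ell(\bm1)\psi^{-1}(t)\bigr).
\]
So $\psi$ is positive, and Lemma~\ref{lem:lip} applies with
$\theta=1/\ell(\bm 1)$.

Fix $w\in\ch(v)$, $\bm x\in(0,\infty)^{d(w)}$ and $N\ge1$. Extend $\bm x$ to
$\bm x^N\in(0,\infty)^{d(v)}$ by setting all other coordinates equal to
$N\max_jx_j/\delta$. Let $t$ be small and $p=C_w(t\bm x)\in(0,t\max_jx_j]$.
Every other child $w'$ satisfies $C_{w'}(t\bm x^N_{\lf(w')})\ge Np$, because
$C_{w'}(s\bm1)\ge C_v(s\bm1)\ge\delta s$ for small $s$. Lemma~\ref{lem:lip}
gives $\psi^{-1}(Np)\le N^{-1/L}\psi^{-1}(p)$. Bounding $\ell$ by the sum and
using that lemma again, we obtain
\[
 p\ge C_v(t\bm x^N)\ge\psi\bigl((1+kN^{-1/L})\psi^{-1}(p)\bigr)
 \ge(1+kN^{-1/L})^{-L}p.
\]
All limit points of $C_w(t\bm x)/t$ thus lie between $\Lambda_v(\bm x^N)>0$ and
$(1+kN^{-1/L})^L\Lambda_v(\bm x^N)$. Letting $N\to\infty$ shows that $C_w$ has a
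positive tail copula $\Lambda_w$.

Given $\bm y\in(0,\infty)^k$, use homogeneity to choose $\bm x$ with
$\Lambda_w(\bm x_{\lf(w)})=y_w$ for all $w$. For $\varepsilon\in(0,1)$ and small
$t$,
\[
 C_v((1-\varepsilon)t\bm x)\le A_v(t\bm y)\le C_v((1+\varepsilon)t\bm x).
\]
Hence $A_v(t\bm y)/t\to\Lambda_v(\bm x)>0$. Now take an arbitrary weight vector
$\bm r$ and apply Lemma~\ref{lem:inv} to $F=A_v$. For this $F$ we have
$\rho(\psi(t))/\psi(t)=\Gamma(t)$, so $\Gamma(t)$ has a finite limit. By
Lemma~\ref{lem:nec}, $\psi(at)/\psi(t)$ has a finite positive limit whenever $a$
is an entry of the maximizer $\bm z^\ast(\bm r)$.

The map $\bm r\mapsto\bm z^\ast(\bm r)$ is continuous, since $K$ is compact and
the maximizer is unique. As $\bm r\in K$, we have
$z_w^\ast(\bm r)^{r_w}\ge\bm z^\ast(\bm r)^{\bm r}\ge\bm r^{\bm r}$, so
$z_w^\ast(\bm r)\to1$ as $r_w\to1$. Since $\bm1\notin K$, the map is not
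constant. Some entry of $\bm z^\ast(\bm r)$ therefore ranges over an interval of
positive length. A positive measurable function whose ratios $\psi(at)/\psi(t)$
have finite positive limits for all $a$ in a set of positive measure is
regularly varying \citep[Theorem~1.4.1]{BGT}. The index is nonpositive because
$\psi$ decreases.
\end{proof}

\subsection{Proposition~\ref{prop:lattice}}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
(i) The condition is clearly sufficient. Conversely, suppose that the rational
numbers $r_w$ generate $\{m^n:n\in\mathbb Z\}$ with $m>1$. Then $m$ is rational,
and $r_w=m^{-n_w}$ with integers $n_w\ge1$. With $n=\max_wn_w$, the identity
$\sum_wr_w=1$ becomes $m^n=\sum_wm^{n-n_w}$. So $m$ is a rational root of a
monic integer polynomial, and hence an integer.

(ii) Let $m=m_{v_0}$ and $\omega=2\pi/\log m$. Choose $\varepsilon>0$ with
$\varepsilon\omega\cosh(\omega\pi)\le1/2$. Then
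$S(s)=s+\varepsilon\sin(\omega s)$ is an increasing bijection of $\R$. For $v$
at distance $n$ from the root, put $\alpha_v=2^{-n-1}$, and define
\[
 \psi_v(t)=\frac1{1+t^{\alpha_v}}\quad(v\ne v_0),\qquad
 \psi_{v_0}(t)=\frac1{1+\exp\{\alpha_{v_0}S(\log t)\}}.
\]
Since $S(s+\log m)=S(s)+\log m$, condition \eqref{eq:R} holds at every internal
vertex. However,
\[
 \psi_{v_0}(\sqrt m\,t)/\psi_{v_0}(t)\simeq
 m^{-\alpha_{v_0}/2}\exp\{2\alpha_{v_0}\varepsilon\sin(\omega\log t)\}
\]
does not converge, so $\psi_{v_0}$ is not regularly varying.

Each function $\psi_{\pa(v)}^{-1}\circ\psi_v$, and also $1/\psi_v-1$ at the
root, has the form $\exp T(\log t)$, where $T(s)$ is one of $s/2$, $S(s)/2$ and
$S^{-1}(s/2)$. We show that these are Bernstein functions, that is, nonnegative
with a completely monotone derivative. By \citet[Theorem~6.2]{SSV}, a
nonnegative function on $(0,\infty)$ with a finite limit at $0$ is a Bernstein
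function if it extends holomorphically to $\mathbb C\setminus(-\infty,0]$ with
nonnegative imaginary part on the upper half-plane. It thus suffices to extend
$T$ holomorphically to $|\operatorname{Im}\zeta|<\pi$ in such a way that
$0\le\operatorname{Im}T(\zeta)\le\pi$ for $0<\operatorname{Im}\zeta<\pi$.

For $|\operatorname{Im}\eta|\le\pi$, the choice of $\varepsilon$ gives
\begin{equation}\label{eq:strip}
 |\operatorname{Im}(\varepsilon\sin\omega\eta)|
 \le\tfrac12|\operatorname{Im}\eta|,\qquad
 |\varepsilon\omega\cos\omega\eta|\le\tfrac12.
\end{equation}
The first bound settles $T=S/2$, and $T(s)=s/2$ is immediate. For
$|\operatorname{Im}\zeta|<\pi$, \eqref{eq:strip} shows that
$\eta\mapsto\zeta/2-\varepsilon\sin\omega\eta$ is a contraction of the strip
$|\operatorname{Im}\eta|\le\pi$ into itself. Its iterates, started at $0$,
converge locally uniformly in $\zeta$. The fixed point is therefore holomorphic
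in $\zeta$ and extends $S^{-1}(\zeta/2)$. By \eqref{eq:strip}, its imaginary
part has the sign of $\operatorname{Im}\zeta$. This settles the third case.

A completely monotone function of a Bernstein function is completely monotone
\citep[Theorem~3.7]{SSV}. Starting from $1/(1+t)$ and descending the tree, we
see that all $\psi_v$ are completely monotone and that the sufficient nesting
condition holds. Theorem~\ref{thm:main}(ii) applies and gives $\lp(C)>0$. A tail
copula of $C$ would then be non-degenerate by Proposition~\ref{prop:cons}, which
Corollary~\ref{cor:tail} rules out.
\end{proof}

\subsection{Theorem~\ref{thm:order}}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Here $K=\{\bm z\ge\bm0:\sum_wz_w\le1\}$, and $g=g_v$ is concave and increasing
with $g(0)=0$ and $g(\infty)=\infty$. For any vertex $w$, put
$W_w(x)=-d(w)\log\rho_w(e^{-x})\in[0,d(w)x]$. By Lemma~\ref{lem:inv},
$\kappa^\ast(C_w)=\kappa$ if and only if $W_w(x)/x\to d(w)/\kappa$ as
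$x\to\infty$. For $w\in\ch(v)$, it follows that
$\sup_{y\le x}|W_w(y)-D_wy|=o(x)$. Equation \eqref{eq:rec} reads
$W_v(g(t))=\max_{\bm z\in K}\sum_wW_w(g(tz_w))$. Hence
\[
 \frac{W_v(g(t))}{g(t)}=E(t)+o(1),\qquad
 E(t)=\max_{\bm z\in K}\sum_wD_w\frac{g(tz_w)}{g(t)}.
\]
So $\kappa^\ast(C_v)=d(v)/\Phi$ if and only if $E(t)\to\Phi$. Since
$D_{(1)}\le E(t)\le\sum_wD_w$, this proves (i).

The functions $f_t(x)=g(tx)/g(t)$ are concave and increasing, and they lie
between $\min(1,x)$ and $\max(1,x)$. Every sequence $t_n\to\infty$ therefore has
a subsequence along which $f_{t_n}$ converges locally uniformly on $(0,\infty)$.
Call such a limit $f$ a \emph{profile}, and set $f(0)=f(0+)$. Along this
subsequence, for every $x>0$,
\[
 E(t_nx)f_{t_n}(x)=\max_{\bm z\in K}\sum_wD_wf_{t_n}(xz_w)
 \longrightarrow\max_{\bm z\in K}\sum_wD_wf(xz_w).
\]
For the lower bound in this limit, use points $\bm z$ with positive entries. For
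the upper bound, use $f_{t_n}(y)\le f_{t_n}(y+\delta)$ and let
$\delta\downarrow0$. Thus $E(t)\to\Phi$ implies that every profile satisfies
\begin{equation}\label{eq:prof}
 \Phi f(x)=\max_{\bm z\in K}\sum_wD_wf(xz_w),\qquad x>0.
\end{equation}
Conversely, if every profile satisfies \eqref{eq:prof} at $x=1$, then
$E(t)\to\Phi$. From now on, $\Phi=\Phi_v(\gamma)$.

\emph{Part (ii), $\gamma=0$.} Let $k=|\ch(v)|$. Every $\bm z\in K$ has an entry
at most $1/k$, and $\bm1/k\in K$. So $E(t)\to\sum_wD_w$ if and only if
$g(t/k)/g(t)\to1$. By monotonicity, this and the stated condition are both
equivalent to $g\in\RV_0$.

\emph{Part (ii), $0<\gamma<1$.} Put $\pi_w(\bm z)=D_wz_w^\gamma/\Phi
=\hat z_w^{1-\gamma}z_w^\gamma$. By H\"older's inequality,
$\sum_w\pi_w(\bm z)\le1$ on $K$, with equality only at $\bm z=\hat{\bm z}$.

Assume the condition on $g$. Then every profile satisfies $f(ax)=a^\gamma f(x)$
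for $a\in G_v(\gamma)$. Let $\sigma\ge0$ be a supergradient of $f$ at $1$. For
$\bm z\in K$,
\[
 \sum_wD_wf(z_w)=\Phi\sum_w\hat z_wf(z_w/\hat z_w)
 \le\Phi\sum_w\{\hat z_w+\sigma(z_w-\hat z_w)\}\le\Phi,
\]
with equality at $\hat{\bm z}$. Hence $E(t)\to\Phi$.

Conversely, assume $E(t)\to\Phi$ and let $f$ be a profile. Since
$\Phi<\sum_wD_w$, letting $x\downarrow0$ in \eqref{eq:prof} gives $f(0)=0$. The
positive function $q(s)=e^{-\gamma s}f(e^s)$ therefore satisfies
\begin{equation}\label{eq:q}
 q(s)=\max_{\bm z\in K}\sum_{w:\,z_w>0}\pi_w(\bm z)\,q(s+\log z_w)
 \ge\sum_w\hat z_w\,q(s-\xi_w),
\end{equation}
where $\xi_w=-\log\hat z_w>0$. Since $f(x)$ is nondecreasing and $f(x)/x$ is
nonincreasing, $\log q$ is $1$-Lipschitz. Let $\bar\xi=\max_w\xi_w$ and
$\tau\le0$. By the inequality in \eqref{eq:q}, the smallest minimizer of $q$ on
$[\tau-\bar\xi,0]$ lies in $[\tau-\bar\xi,\tau]$. So
$1=q(0)\ge e^{-\bar\xi}q(\tau)$. Thus $q$ is bounded, and hence Lipschitz, on
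$(-\infty,0]$.

Fix $i\in\ch(v)$. Let $q_1,q_2$ be the functions $q$ and $q(\cdot-\xi_i)$, in
either order, and put $\Delta=q_1-q_2$. Both functions satisfy \eqref{eq:q}, and
$\Delta(s)\to0$ as $s\to-\infty$ by Lemma~\ref{lem:CD}. Suppose that
$\Delta(T)>0$ for some $T$. Then $\Delta$ has a smallest maximizer $s$ on
$(-\infty,T]$, and $\Delta(s)>0$. If $\bm z$ attains the maximum in \eqref{eq:q}
for $q_1$ at $s$, then
\[
 \Delta(s)\le\sum_{w:\,z_w>0}\pi_w(\bm z)\Delta(s+\log z_w)
 \le\Delta(s)\sum_w\pi_w(\bm z)\le\Delta(s).
\]
This forces $\bm z=\hat{\bm z}$ and $\Delta(s-\xi_w)=\Delta(s)$ for all $w$,
contradicting the choice of $s$. So $\Delta\le0$ for both orders, and $\xi_i$ is
a period of $q$. As $i$ was arbitrary, every profile satisfies $f(a)=a^\gamma$
on $G_v(\gamma)$. This is the condition on $g$.

\emph{Part (iii).} Let $\vartheta=D_{(1)}/D_{(2)}$. For $a\in(0,1)$,
\[
 E(t)\ge D_{(1)}f_t(1-a)+D_{(2)}f_t(a)\ge D_{(1)}(1-a)+D_{(2)}f_t(a).
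\]
Hence $E(t)\to D_{(1)}$ implies $\limsup_tf_t(a)\le\vartheta a$.

Conversely, under this condition every profile satisfies
$f(y)/y\le\vartheta f(x)/x$ for $0<y<x$. With $\sigma=\lim_{x\to\infty}f(x)/x$,
we obtain $f(y)\le\vartheta\sigma y$ for all $y\ge0$. Concavity also gives
$f(y)\le1-\sigma(1-y)$ on $[0,1]$. Let $i$ be a child with $D_i=D_{(1)}$. For
$\bm z\in K$,
\[
 \sum_wD_wf(z_w)\le D_{(1)}\{1-\sigma(1-z_i)\}
 +D_{(2)}\vartheta\sigma(1-z_i)=D_{(1)},
\]
with equality when $z_i=1$. So \eqref{eq:prof} holds at $x=1$, and
$E(t)\to D_{(1)}$.
\end{proof}

\end{document}
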